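\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{The Critical Order of Correlation for\\ Error Correcting Output Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error rate of an error correcting output code (ECOC) ensemble is known to decay exponentially in the codeword length $n$ when its base classifiers are independent or have no correlations beyond the second order. We determine the order of correlation at which this decay stops. For arbitrary bit error rates, a Chernoff bound is derived for ensembles whose correlations vanish above order $d$. It yields an explicit critical order $d^*$, proportional to $n$, below which the error is at most $\exp(-(d^*-d)^{3/2}/(2\sqrt n))$. Matching constructions show that the Chernoff bound has the best possible exponent, and that the worst-case probability of leaving the correction radius is bounded away from zero at order $d^*+O(n^{1/3})$. For equal error rates, we find $d^*$ in closed form, together with the exact limit of this probability above the critical order.
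\end{abstract}

\section{Introduction}

An error correcting output code (ECOC) reduces a classification problem with $C$ classes to $n$ binary problems \cite{db}. Each class receives a binary codeword of length $n$, and one base classifier is trained for each position. A sample is assigned to the class whose codeword is nearest to the predicted bits.

Write $L_i=1$ if the $i$th classifier errs on a random sample, and $L_i=0$ otherwise. Let $E=(e_1,\ldots,e_n)$ be the bit error rates and $\bar e$ their average. We assume $0<e_i\le 1/2$ throughout and put $S=L_1+\cdots+L_n$. If the codewords have minimum distance $2m$, then the ECOC error rate satisfies $\mathcal E\le P(S\ge m)$. With $r=m/n$, Markov's inequality gives the GS bound $\mathcal E\le\bar e/r$ of Guruswami and Sahai \cite{gs}, which is $4\bar e$ for a Hadamard matrix.

Better bounds need an assumption on the dependence between the classifiers. Following Bahadur \cite{bahadur}, for $A\subseteq[n]=\{1,\ldots,n\}$ set
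\[
Z_i=\frac{L_i-e_i}{\sqrt{e_i(1-e_i)}},\qquad Z_A=\prod_{i\in A}Z_i,\qquad c_A=\E Z_A .
\]
The number $c_A$ is a correlation of order $|A|$. We say that the ensemble has \emph{order at most $d$} if $c_A=0$ whenever $|A|>d$. Order at most $1$ means independence, and every ensemble has order at most $n$. Using a formula of Kaniovski and Zaigraev \cite{kz}, Nguyen et al.\ treated orders $1$ and $2$.

\begin{theorem}[Chernoff and KZ Bounds, \cite{nguyen}]\label{th:old}
Let $\bar e<r$, and put
\[
\lambda=\Big(\frac{\bar e}{r}\Big)^r\exp(r-\bar e),\qquad
\omega=\Big(\frac{\bar e}{r}\Big)^r\Big(\frac{1-\bar e}{1-r}\Big)^{1-r}.
\]
For independent classifiers, $\mathcal E\le\lambda^n$. If the order is at most $2$, all rates equal $\bar e\le\frac{m-1}{n-1}$, and all pairs have the same correlation $c\ge0$, then
\[
\mathcal E\le\lambda^n+\frac r{\bar e}\,c\binom n2\Big(\frac{m-1}{n-1}-\bar e\Big)\omega^n .
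\]
\end{theorem}

The statement in \cite{nguyen} assumes only $\bar e\ne r$ and omits the factor $r/\bar e$. We have given the form that its proof supports.

Thus order $2$ gives exponential decay, while order $n$ gives only the GS bound. At which order is the decay lost, and at which order does the GS bound become tight? For integers $1\le d\le n$, we study the maximum ECOC error rate
\[
\varepsilon^{(d)}_E(n,m)=\max P(S\ge m),
\]
where the maximum is over all joint distributions with rates $E$ and order at most $d$. The correlations of order at most $d$ are unrestricted.

To state the answer, put $\gamma_i=1-2e_i$. For real $\alpha,u$, for $\tau\ge0$, and for real $0<m<n$, define
\begin{align}
\phi_i(\alpha,\tau)&=\arcosh\big(e_i\cosh(\tau+\alpha)+(1-e_i)\cosh(\tau-\alpha)\big),\label{eq:phi}\\
F_{m,d}(\alpha,\tau)&=(n-2m)\alpha-(n-d)\tau+\sum_{i=1}^n\max\{\alpha,\phi_i(\alpha,\tau)\},\\
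G_m(u)&=n-(n-2m)u-\sum_{i=1}^n\max\{u,R_i(u)\},\qquad R_i(u)=\sqrt{1-2\gamma_iu+u^2}.
\end{align}
The \emph{order-$d$ Chernoff bound} and the \emph{critical order} are
\[
B=\inf_{\alpha,\tau\ge0}\exp F_{m,d}(\alpha,\tau),\qquad d^*=d^*(m)=\max_{u\in\mathbb R}G_m(u).
\]
Finally, for $0<p\le1/2$ and $0\le x\le1$, let
\begin{equation}\label{eq:delta}
\delta(p,x)=
\begin{cases}
2\big(\sqrt{x(1-p)}-\sqrt{p(1-x)}\big)^2, & \text{if } x\le4p(1-p);\\[2pt]
(x-2p)/(1-2p), & \text{if } x>4p(1-p).
\end{cases}
\end{equation}

\begin{theorem}[Main Result]\label{th:main}
Let $\bar e<r\le1/2$. In parts 2 and 3, assume also that $r-\bar e\ge\kappa$ and all $e_i\ge\kappa$ for some $\kappa>0$, and that $n\ge K$, where $K$ is a constant depending only on $\kappa$.
\begin{enumerate}
\item Upper bound: $\varepsilon_E^{(d)}(n,m)\le B$ for every $d$. If $d\le d^*$, then
\begin{equation}\label{eq:main}
\varepsilon_E^{(d)}(n,m)\le B\le\exp\Big(-\frac{(d^*-d)^{3/2}}{2\sqrt n}\Big).
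\end{equation}
\item Failure above $d^*$: If $d\ge d^*+Kn^{1/3}$, then $\varepsilon_E^{(d)}(n,m)\ge1/K$.
\item Sharpness: If $d\ge\kappa n$, then $\varepsilon_E^{(d)}(n,m)\ge B\exp(-K\sqrt n)$.
\item Equal rates: If all $e_i=\bar e$, then $d^*=n\,\delta(\bar e,r)$. If moreover $\bar e,r$ are fixed and $d/n\to\rho>\delta(\bar e,r)$, then
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\varepsilon_E^{(d)}(n,m)=\frac{\bar e-a}{r-a}.
\end{equation}
Here $a=0$ if $\rho\ge2\bar e$, and otherwise $a$ is the solution of $\delta(\bar e,a)=\rho$ in $(0,\bar e)$.
\end{enumerate}
\end{theorem}

For example, take a Hadamard matrix and rates $0.05$. The maximum error is exponentially small if $d/n$ tends to a limit below $1/6$. It tends to the GS bound $0.2$ if $d/n$ tends to a limit above $1/6$. Corollary \ref{co:decoder} gives the corresponding threshold for the decoding error $\mathcal E$ itself.

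We are not aware of an earlier determination of the critical order. The formulas of \cite{kz,zk} concern order $2$. Kumoi et al.\ \cite{kumoi} recently found ECOC error exponents in a different model, with Gaussian noise on the log-odds. Chernoff bounds under limited independence \cite{sss} make the opposite assumption to ours, namely that the correlations of \emph{low} order vanish.

The closest results come from the analysis of Boolean functions, since an ensemble of order $d$ has a density of degree $d$. Hypercontractivity \cite[Ch.~10]{odonnell} gives exponential decay when $d/n$ is below a small constant, but does not locate the threshold. For densities that are \emph{squares} of low-degree polynomials on the \emph{unbiased} cube, Polyanskiy and Samorodnitsky \cite{ps} found the sharp threshold for concentration on a set of given size. Weinberger \cite{weinberger} refined it with a cube-root remainder. We consider only the events $S\ge m$, but we allow unequal biases and all nonnegative densities, and this changes the answer. The first line of (\ref{eq:delta}) is the classical value for squares, given by the extreme zeros of Krawtchouk polynomials \cite{levenshtein}. When $x>4p(1-p)$, the true value in the second line is strictly smaller. It is reached by forcing some classifiers to err, a device similar to shortening in straight-line bounds for nonbinary codes \cite{ll}.

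Our upper bound comes from the Schwarz lemma. Related uses of complex analysis appear in \cite{lsv}, for polynomials with a prescribed zero, and in \cite{ei}, for polynomials on the cube. The tapering in the proof of Lemma \ref{le:concentrate} adapts the one used in \cite{weinberger} for symmetric polynomials.

\section{Correlations Below the Critical Order}

In this section we prove part 1 of Theorem \ref{th:main}. Let $\mu$ be the distribution under which the $L_i$ are independent with rates $E$. The functions $Z_A$ form an orthonormal basis for $\langle f,g\rangle=\E_\mu fg$.

\begin{definition}
A \emph{density} is a function $f\ge0$ on $\{0,1\}^n$ with $\E_\mu f=1$. We write $P_f$ and $\E_f$ for probability and expectation under $f\mu$. The \emph{degree} of $f$ is its degree as a multilinear polynomial in $L_1,\ldots,L_n$.
\end{definition}

Since $f=\sum_A(\E_fZ_A)Z_A$, a density has degree at most $d$ exactly when $\E_fZ_A=0$ for all $|A|>d$. The ensembles with rates $E$ and order at most $d$ are therefore the densities of degree at most $d$ that also satisfy $\E_fZ_i=0$ for all $i$. The next theorem does not need this last condition.

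\begin{theorem}\label{th:mgf}
Let $f$ be a density of degree at most $d$, where $d$ may be real. For all real $\alpha$ and all $\tau\ge0$,
\[
\E_f\exp\big(2\alpha(S-m)\big)\le\exp F_{m,d}(\alpha,\tau).
\]
\end{theorem}

The proof uses an interpolation lemma for a single classifier. All lemmas are proved in the appendix. Put $Y_i=2L_i-1$.

\begin{lemma}\label{le:disc}
Let $\alpha\in\mathbb R$, $\tau>0$ and $t=\exp(-\tau)$. For each $i$ there are functions $h_i(1,\cdot)$ and $h_i(-1,\cdot)$, holomorphic and of modulus at most $1$ in the open unit disc, such that
\[
\E_\mu h_i(Y_i,0)=0,\qquad h_i(y,t)=\exp\big(\alpha y-\max\{\alpha,\phi_i(\alpha,\tau)\}\big)\quad(y=\pm1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:mgf}]
By continuity we may assume $\tau>0$. The function
\[
\Psi(\zeta)=\E_f\prod_{i=1}^nh_i(Y_i,\zeta)
\]
is holomorphic in the unit disc, and $|\Psi|\le1$. Write $h_i(Y_i,\zeta)=U_i(\zeta)+V_i(\zeta)Z_i$. Then $U_i(0)=0$, and
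\[
\Psi(\zeta)=\sum_{|A|\le d}(\E_fZ_A)\prod_{i\in A}V_i(\zeta)\prod_{i\notin A}U_i(\zeta).
\]
Each term vanishes to order at least $n-d$ at the origin. The Schwarz lemma now gives $|\Psi(t)|\le t^{n-d}$, that is,
\[
\E_f\exp\big(\alpha(2S-n)\big)\le\exp\Big(-(n-d)\tau+\sum_i\max\{\alpha,\phi_i\}\Big).
\]
Multiplying by $\exp((n-2m)\alpha)$ completes the proof.
\end{proof}

The critical order arises from the behavior of $F_{m,d}$ near the origin.

\begin{lemma}\label{le:taylor}
If $u\in\mathbb R$ and $0\le(1+|u|)\tau\le2$, then
\[
F_{m,d}(u\tau,\tau)\le\tau\big(d-G_m(u)\big)+\frac n{16}(1+|u|)^3\tau^3 .
\]
\end{lemma}

\begin{lemma}\label{le:dstar}
Let $0<m<n$ with $m\ne n\bar e$.
\begin{enumerate}
\item The function $G_m$ attains its maximum, and $0<d^*(m)\le n$. Every maximizer $u$ has the sign of $m-n\bar e$ and satisfies $-\frac n{2m}\le u\le\frac n{2(n-m)}$.
\item If $|m-n\bar e|\ge\kappa n$, then $|u|\ge\kappa/4$ and $d^*(m)\ge\kappa^2n/4$.
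\item If all $e_i=p$, then $d^*(m)=n\delta(p,m/n)$. If all $e_i\le p<m/n\le1/2$, then $n\delta(p,m/n)\le d^*(m)\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}, part 1]
Markov's inequality and Theorem \ref{th:mgf} give $\varepsilon_E^{(d)}(n,m)\le B$. Suppose $d\le d^*$. By Lemma \ref{le:dstar}, a maximizer $u$ of $G_m$ lies in $(0,1]$, and $\tau=\sqrt{(d^*-d)/n}$ is at most $1$. Lemma \ref{le:taylor} gives
\[
\ln B\le-\tau(d^*-d)+\frac{n\tau^3}2=-\frac{(d^*-d)^{3/2}}{2\sqrt n}.\qedhere
\]
\end{proof}

For small $d$, another choice of parameters extends the KZ bound to unequal rates and correlations.

\begin{corollary}
Let $\bar e<r\le1/2$ and $s=\frac{r(1-\bar e)}{\bar e(1-r)}$. Then
\[
\varepsilon_E^{(d)}(n,m)\le\big(6s^2n/d\big)^{d/2}\,\omega^n .
\]
\end{corollary}

\begin{proof}
Choose $\alpha,\tau$ with $\exp(2\alpha)=s$ and $t=\exp(-\tau)=s^{-1}\sqrt{d/(2n)}$. Put $a_i=1-e_i+e_is\ge1$. Since $\exp\phi_i\le2\cosh\phi_i$,
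\[
\exp F_{m,d}\le s^{-m}t^{-d}\prod_i\max\big\{ts,\ a_i+t^2(e_i+(1-e_i)s)\big\}
\le s^{-m}t^{-d}\Big(1+\frac d{2n}\Big)^n\prod_ia_i .
\]
The AM--GM inequality gives $s^{-m}\prod_ia_i\le\omega^n$, and $2\exp(1)<6$.
\end{proof}

In particular, every ensemble of order $2$ has $\mathcal E\le3s^2n\,\omega^n$. For fixed $\bar e$ and $r$, the bound $\omega^{n+o(n)}$ holds for all orders $d=o(n)$.

\section{Worst-Case Correlated Classifiers}

In this section we construct ensembles that match the upper bound. Constants in $O(\cdot)$ depend only on $\kappa$, and $n$ is large in terms of $\kappa$. Note that the hypotheses of parts 2 and 3 force $\kappa\le1/4$.

The constructions split $[n]$ into sets $J$ and $I$, and start from a density
\begin{equation}\label{eq:form}
f=\frac{g^2}{\|g\|^2}\prod_{i\in J}\frac{L_i}{e_i},\qquad\deg f\le|J|+2\deg g,
\end{equation}
where $g$ depends only on the coordinates in $I$. Under $f$, all classifiers in $J$ err. Thus $S=|J|+S_I$, where $S_I=\sum_{i\in I}L_i$.

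To choose $g$, regard $Y_i$ as a multiplication operator on functions of $L_i$. Let $X_i$ be the operator that fixes $1$ and negates $Z_i$. In the basis $(1,Z_i)$,
\begin{equation}\label{eq:XY}
X_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
Y_i=\begin{pmatrix}-\gamma_i&\sqrt{1-\gamma_i^2}\\ \sqrt{1-\gamma_i^2}&\gamma_i\end{pmatrix}.
\end{equation}
The operator $D=\sum_{i\in I}(1-X_i)/2$ multiplies $Z_A$ by $|A|$ for $A\subseteq I$. Write $v^{(j)}$ for the component of $v$ in its eigenspace with eigenvalue $j$. If $v=\prod_{i\in I}v_i(L_i)$ with all $\|v_i\|=1$, then expanding the product shows two facts:
\begin{itemize}
\item[(a)] The numbers $\|v^{(j)}\|^2$ form the Poisson binomial distribution with parameters $(1-\langle v_i,X_iv_i\rangle)/2$.
\item[(b)] Under the density $v^2$, the count $S_I$ is Poisson binomial with parameters $(1+\langle v_i,Y_iv_i\rangle)/2$.
\end{itemize}
The set $J$ will come from the following optimality condition.

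\begin{lemma}\label{le:round}
Let $a_0,a_i,b_i$ be smooth functions near a point of $\mathbb R^k$ at which $a_0+\sum_{i=1}^n\max\{a_i,b_i\}$ has a local minimum. There is a partition $[n]=J\cup I$ such that, at this point, $a_i\ge b_i$ for $i\in J$, $a_i\le b_i$ for $i\in I$, and
\[
\Big|\nabla a_0+\sum_{i\in J}\nabla a_i+\sum_{i\in I}\nabla b_i\Big|\le k\max_{1\le i\le n}|\nabla a_i-\nabla b_i| .
\]
\end{lemma}

\subsection{Above the Critical Order}

The next lemma shows that a degree close to $d^*(m)$ suffices to concentrate the number of errors at $m$. It applies on either side of $n\bar e$.

\begin{lemma}\label{le:concentrate}
Suppose that all $e_i\ge\kappa$, that $\kappa n\le m\le(1-\kappa)n$, and that $|m-n\bar e|\ge\kappa n$. There is a constant $K_1=K_1(\kappa)$ such that, for large $n$, some density $f$ satisfies
\[
\deg f\le d^*(m)+K_1n^{1/3},\qquad\E_f|S-m|\le K_1n^{1/3}.
\]
\end{lemma}

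\begin{proof}[Proof of Theorem \ref{th:main}, part 2]
Let $f$ be the density of Lemma \ref{le:concentrate} for $m'=m+2K_1n^{1/3}$. Markov's inequality gives $P_f(S>m)\ge1/2$. Since $m'\le3n/4$, a maximizer $u$ of $G_{m'}$ is at most $2$. Hence
\[
d^*(m')=G_m(u)+2u(m'-m)\le d^*(m)+8K_1n^{1/3},
\]
and $\deg f\le d$ provided that $K\ge9K_1$.

It remains to restore the error rates. Let $x_i=P_f(L_i=1)$. Partition $[n]$ into $b=\lceil n/d\rceil$ blocks of size at most $d$. Lemma \ref{le:dstar} gives $b\le1+4/\kappa^2$. Let $f_j$ be the density of independent classifiers with rates $e_i-\kappa(x_i-e_i)\in[0,1]$ in the $j$th block and rates $e_i$ elsewhere. It depends only on that block, so it has degree at most $d$. The density
\[
\tilde f=\frac{\kappa f+f_1+\cdots+f_b}{\kappa+b}
\]
has degree at most $d$, and its $i$th rate is $(\kappa x_i+be_i-\kappa(x_i-e_i))/(\kappa+b)=e_i$. Moreover, for a suitable $K$,
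\begin{equation}\label{eq:strict}
P_{\tilde f}(S>m)\ge\frac\kappa{2(\kappa+b)}\ge\frac1K .\qedhere
\end{equation}
\end{proof}

\subsection{Sharpness of the Order-$d$ Chernoff Bound}

Part 3 of Theorem \ref{th:main} is the case $k=1$ of the next theorem. The case $k=2$ shows that the exponent does not improve even if every pair correlation is known to be zero.

\begin{theorem}\label{th:sharp}
Fix $\kappa>0$ and an integer $k\ge1$. Suppose that all $e_i\ge\kappa$, that $\bar e+\kappa\le r\le1/2$, and that $\kappa n\le d\le n$. For $n$ large in terms of $\kappa$ and $k$, there is a $k$-wise independent ensemble with rates $E$ and order at most $d$ such that $P(S\ge m)\ge B\exp(-O(\sqrt n))$.
\end{theorem}

\begin{proof}
It suffices to find a density $f$ of degree at most $d$ with $P_f(S\ge m)\ge B\exp(-O(\sqrt n))$. Indeed, let $f_0=\sum_{1\le|A|\le k}(\E_fZ_A)Z_A$. Since $|Z_i|\le\kappa^{-1/2}$, we have $|f_0|\le N$, where $N=(2n/\kappa)^k$. Then $(f+N-f_0)/(1+N)$ is a density of degree at most $d$ that is at least $f/(1+N)$. Its coefficients of orders $1,\ldots,k$ vanish, so it has rates $E$ and is $k$-wise independent.

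Put $w=3\sqrt n$, $m'=m+w$ and $d'=d-2w$. If $d'\ge d^*(m')$, then Lemma \ref{le:concentrate} for $m'$ gives a density of degree at most $d$ with $P_f(S\ge m)\ge1/2\ge B/2$. We therefore assume $d'<d^*(m')$.

\emph{Choice of parameters.} By Lemmas \ref{le:taylor} and \ref{le:dstar}, $F_{m',d'}$ takes a negative value in the quadrant $\alpha,\tau\ge0$. On the two axes it equals $2(n-m')\alpha$ and $d'\tau$, which are nonnegative. Also $\exp\phi_i\ge\cosh\phi_i\ge(\kappa/2)\exp(\alpha+\tau)$, so
\[
F_{m',d'}(\alpha,\tau)\ge2(n-m')\alpha+d'\tau-n\ln(2/\kappa).
\]
Thus the minimum over the quadrant is attained at a point with $\alpha,\tau>0$ and $\alpha+\tau=O(1)$. Fix this point.

The matrix $T_i=\exp(\alpha Y_i/2)\exp(\tau X_i/2)$ has determinant $1$. By (\ref{eq:XY}),
\[
\operatorname{tr}T_i^\top T_i=2(\cosh\alpha\cosh\tau-\gamma_i\sinh\alpha\sinh\tau)=2\cosh\phi_i .
\]
Its singular values are therefore $\exp(\pm\phi_i/2)$, and they are distinct. Choose unit vectors with $T_iv_i=\exp(\phi_i/2)v_i'$. Differentiating the larger singular value gives
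\[
\partial_\alpha\phi_i=\langle v_i',Y_iv_i'\rangle,\qquad\partial_\tau\phi_i=\langle v_i,X_iv_i\rangle .
\]
Both numbers lie in $[-1,1]$. Lemma \ref{le:round} now gives a partition with $\alpha\ge\phi_i$ on $J$, $\alpha\le\phi_i$ on $I$, and
\begin{equation}\label{eq:stationary}
|J|+\sum_{i\in I}\langle v_i',Y_iv_i'\rangle=2m'-n+O(1),\qquad
\sum_{i\in I}\langle v_i,X_iv_i\rangle=n-d'+O(1).
\end{equation}

\emph{Truncation.} Let $v$, $v'$ and $T$ be the tensor products of the $v_i$, $v_i'$ and $T_i$ over $I$. Then
\[
T=\exp\big(\alpha(S_I-|I|/2)\big)\exp\big(\tau(|I|/2-D)\big),\qquad
Tv=\|T\|v',\qquad\|T\|^2=\exp\sum_{i\in I}\phi_i .
\]
Put $j_0=(d'-|J|)/2$ and $s_0=m'-|J|$. By (\ref{eq:stationary}), the distribution (a) for $v$ has mean $j_0+O(1)$, and the distribution (b) for $v'$ has mean $s_0+O(1)$. Both have variance at most $n/4$.

Let $\Pi$ be the projection onto the degrees $j$ with $|j-j_0|\le w$, and let $Q$ be multiplication by the indicator of $|S_I-s_0|\le w$. Chebyshev's inequality gives $\|v-\Pi v\|\le1/4$ and $\|v'-Qv'\|\le1/4$. Hence
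\begin{equation}\label{eq:half}
\|QT\Pi v\|\ge\|QTv\|-\|T\|\,\|v-\Pi v\|\ge\|T\|/2 .
\end{equation}
Define $g=\exp(\tau(|I|/2-D))\Pi v$, and define $f$ by (\ref{eq:form}). Then $\deg f\le|J|+2(j_0+w)=d$. The definitions of $\Pi$ and $Q$ give
\[
\|g\|^2\le\exp\big(\tau(n-d+4w)\big),\qquad
\|QT\Pi v\|^2\le\exp\big(\alpha(2m-n-|J|+4w)\big)\|Qg\|^2 .
\]
The event $|S_I-s_0|\le w$ implies $|J|+S_I\ge m$. Together with (\ref{eq:half}), this yields
\[
P_f(S\ge m)\ge\frac{\|Qg\|^2}{\|g\|^2}\ge\frac14\exp\big(F_{m,d}(\alpha,\tau)-4w(\alpha+\tau)\big)\ge B\exp(-O(\sqrt n)).\qedhere
\]
\end{proof}

\subsection{Identically Distributed Classifiers}

\begin{proof}[Proof of Theorem \ref{th:main}, part 4]
The formula for $d^*$ is in Lemma \ref{le:dstar}. The function $\delta(\bar e,\cdot)$ is continuous, and on $[0,\bar e]$ it decreases strictly from $2\bar e$ to $0$. Hence $a$ is well defined.

If $a=0$, the upper bound in (\ref{eq:limit}) is the GS bound. Otherwise fix $0<x<a$, so that $\delta(\bar e,x)>\rho$. Let $u<0$ maximize $G_{xn}/n$, a function that does not depend on $n$. For a small fixed $\tau>0$, Theorem \ref{th:mgf} and Lemma \ref{le:taylor} give
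\[
P(S\le xn)\le\exp\Big(\tau\big(d-n\delta(\bar e,x)\big)+\frac n{16}(1+|u|)^3\tau^3\Big)\to0,
\]
uniformly over ensembles of order at most $d$. With $\theta=P(S\ge m)$, it follows that
\[
\bar e=\E S/n\ge r\theta+x(1-\theta)-o(1).
\]
Thus $\theta\le(\bar e-x)/(r-x)+o(1)$, and we let $x\uparrow a$.

For the lower bound, fix $x\in(a,\bar e)$, so that $\delta(\bar e,x)<\rho$. Fix also $y\in(r,1)$ with $\delta(\bar e,y)<\rho$. For large $n$, Lemma \ref{le:concentrate} gives densities $f_x$ and $f_y$ of degree at most $d$ under which $S/n$ converges in mean to $x$ and $y$. After averaging over permutations of the classifiers, we may assume that both are symmetric. Choose $\theta_n\in(0,1)$ so that $\E S=n\bar e$ under $\theta_nf_y+(1-\theta_n)f_x$. By symmetry, every rate of this mixture is $\bar e$. Since $\theta_n\to(\bar e-x)/(y-x)$ and $P_{f_y}(S\ge m)\to1$, we get
\[
\liminf_{n\to\infty}\varepsilon_E^{(d)}(n,m)\ge\frac{\bar e-x}{y-x}.
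\]
Now let $x\downarrow a$ and $y\downarrow r$.
\end{proof}

\subsection{Nearest-Codeword Decoding}

A decoder may succeed even when $S\ge m$. Applying our results to the columns that separate two classes gives the threshold for $\mathcal E$ itself.

\begin{corollary}\label{co:decoder}
Suppose the $C$ codewords have minimum distance $2m$ and all $e_i\le p<1/2$. Put $d_0=2m\,\delta(p,1/2)$.
\begin{enumerate}
\item If the ensemble has order at most $d\le d_0$, then
\[
\mathcal E\le\binom C2\exp\Big(-\frac{(d_0-d)^{3/2}}{2\sqrt{2m}}\Big).
\]
\item Suppose the codewords form a linear code. There is a constant $K=K(p)$ such that, if $m\ge K$ and $d\ge d_0+Km^{1/3}$, then some error distribution of order at most $d$, with all rates equal to $p$, has $\mathcal E\ge1/K$.
\end{enumerate}
\end{corollary}

\begin{proof}
A misclassification requires that, for some pair of codewords, at least half of the $n'\ge2m$ classifiers separating them err. These classifiers form an ensemble of order at most $d$. By Lemma \ref{le:dstar}, its critical order at the threshold $n'/2$ is at least $n'\delta(p,1/2)$. The quantity $(n'\delta(p,1/2)-d)^{3/2}/\sqrt{n'}$ increases with $n'$, so (\ref{eq:main}) and the union bound prove the first part.

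For the second part, let $z$ be a codeword of weight $2m$. On its support, use the distribution in (\ref{eq:strict}) with length $2m$ and threshold $m$. Use independent errors elsewhere, and let all errors be independent of the class. The order is at most $d$. With probability at least $1/K$, more than half of the support of $z$ is in error. The predicted word is then strictly closer to the sum of $z$ and the true codeword than to the true codeword.
\end{proof}

\section{Numerical Results}

Table \ref{tab:hadamard} evaluates our formulas for Sylvester--Hadamard matrices, where $C=n$ and $r=1/4$, with equal bit error rates. The third column is the value of (\ref{eq:limit}) as $\rho$ decreases to $d^*/n$.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$\bar e$ & Critical order $d^*/n$ & Maximum error just above $d^*$ & GS bound & Decoding threshold $d_0/n$\\ \hline
0.02 & 0.219 & 0.080 & 0.080 & 0.240\\
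0.05 & 0.167 & 0.200 & 0.200 & 0.222\\
0.10 & 0.080 & 0.364 & 0.400 & 0.188\\
0.15 & 0.032 & 0.438 & 0.600 & 0.143\\
0.20 & 0.007 & 0.477 & 0.800 & 0.100\\ \hline
\end{tabular}
\caption{Critical orders for Sylvester--Hadamard matrices}
\label{tab:hadamard}
\end{table}

The limiting maximum error always jumps at the critical order. If $4\bar e(1-\bar e)\le r$, then $\delta(\bar e,r)\ge2\bar e$, so it jumps from $0$ directly to the GS bound. For Hadamard matrices this happens when $\bar e\le(2-\sqrt3)/4\approx0.067$. For weaker classifiers there is an intermediate range $d^*<d<2\bar en$, in which the maximum error does not decay but the GS bound is not yet tight.

The critical order is small for short codes. Five of the six datasets in \cite{nguyen} have $m=2$, and hence $d^*\le2$. The sixth, Letters, has $n=26$ and $m=6$, with mean bit error rates of about $0.0685$ for decision trees and $0.0755$ for support-vector machines. Treating the rates as equal gives $d^*\approx2.8$ and $d^*\approx2.5$. At these lengths, correlations of order three already lie above the critical order.

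\section{Conclusions and Future Works}

We have shown that the exponential decay of the maximum ECOC error rate survives arbitrary correlations up to an explicit order proportional to the codeword length, and fails within $O(n^{1/3})$ of that order. The order-$d$ Chernoff bound has the optimal exponent. For equal error rates, we also found the limit above the critical order, which shows exactly when the GS bound becomes tight there. We have not determined this limit for unequal rates, nor the shape of the transition inside the critical window. It also remains to decide whether the factor $\exp(-K\sqrt n)$ in Theorem \ref{th:main} can be replaced by a power of $n$.

\appendix

This appendix contains the proofs of the lemmas.

\begin{proof}[Proof of Lemma \ref{le:disc}]
Drop the index $i$, and write $p=e_i$, $q=1-p$ and $\Phi=\max\{\alpha,\phi\}$. Since
\[
\cosh\phi=\cosh\alpha\cosh\tau-\gamma\sinh\alpha\sinh\tau
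\]
and $\gamma\ge0$, we have $\phi>|\alpha|$ whenever $\alpha\le0$. Hence $\Phi\ge|\alpha|$ in all cases. Define
\[
w_\pm=\exp(\pm\alpha-\Phi)\in(0,1],\qquad b_\pm=\frac{w_\pm-t}{1-tw_\pm}\in(-1,1],
\]
so that $w_\pm=(t+b_\pm)/(1+b_\pm t)$. Expanding and using (\ref{eq:phi}),
\begin{align}
(pb_++qb_-)(1-tw_+)(1-tw_-)&=pw_++qw_-+t^2(pw_-+qw_+)-t(1+w_+w_-)\notag\\
&=2t\exp(-\Phi)(\cosh\phi-\cosh\Phi).\label{eq:identity}
\end{align}

If $\phi>\alpha$, then $\Phi=\phi>|\alpha|$. So $|b_\pm|<1$, and (\ref{eq:identity}) gives $pb_++qb_-=0$. The automorphisms of the disc
\[
h(\pm1,\zeta)=\frac{\zeta+b_\pm}{1+b_\pm\zeta}
\]
have the required properties.

If $\phi\le\alpha$, then $w_+=b_+=1$. Put $b=-p/q$. Then (\ref{eq:identity}) gives $-1<b_-\le b<0$. For $0\le\theta\le1$, take
\[
h(1,\zeta)=1,\qquad h(-1,\zeta)=\frac{\theta\zeta+b}{1+b\theta\zeta}.
\]
These functions have modulus at most $1$, and their mean at $\zeta=0$ is $p+qb=0$. For $\theta=0$ we have $h(-1,t)=b<w_-$. For $\theta=1$ we have $h(-1,t)\ge w_-$, because $(t+b)/(1+bt)$ increases with $b$. Hence some $\theta$ gives $h(-1,t)=w_-$.
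\end{proof}

\begin{proof}[Proof of Lemma \ref{le:taylor}]
The function $\chi(y)=\cosh\sqrt y$ has positive Taylor coefficients. Thus $\chi'\ge1/2$ on $[0,\infty)$, and on $[0,4]$,
\[
\chi''\le\chi''(4)=(2\cosh2-\sinh2)/32<1/8 .
\]
Let $W=\tau(1+uY_i)$ and $w=(1+|u|)\tau\le2$. Then $|W|\le w$, and $V=\E_\mu W^2$ equals $\tau^2R_i(u)^2$. Write $\phi_i=\phi_i(u\tau,\tau)$. By (\ref{eq:phi}) and Taylor's theorem,
\[
\chi(\phi_i^2)=\E_\mu\chi(W^2)\le\chi(V)+\frac{\operatorname{Var}_\mu(W^2)}{16}\le\chi(V)+\frac{w^2V}{16}\le\chi\Big(V+\frac{w^2V}8\Big).
\]
It follows that $\phi_i\le\sqrt V(1+w^2/16)\le\tau R_i(u)+w^3/16$. Therefore $\max\{u\tau,\phi_i\}\le\tau\max\{u,R_i(u)\}+w^3/16$, and we sum over $i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:dstar}]
We have $R_i''=(1-\gamma_i^2)/R_i^3>0$, so $G_m$ is concave. Also $G_m(0)=0$ and $G_m'(0)=2(m-n\bar e)$. Since $\max\{u,R_i(u)\}\ge|u|$,
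\[
G_m(u)\le n-2(n-m)u\quad(u\ge0),\qquad G_m(u)\le n-2m|u|\quad(u\le0).
\]
These facts prove part 1.

For $|u|\le1/2$ we have $R_i(u)>u$ and $R_i(u)\ge1/2$, so $|G_m''(u)|\le8n$. If $|G_m'(0)|\ge2\kappa n$, then $G_m'$ has no zero with $|u|<\kappa/4$. At one of the points $\pm\kappa/4$, the value of $G_m$ is at least $\kappa^2n/2-\kappa^2n/4$. This proves part 2.

For part 3, let all $e_i=p$, drop the index $i$, and put $x=m/n$. The function $1-(1-2x)u-R(u)$ is maximal where $R'(u)=2x-1$. Since $R(u)^2=(u-\gamma)^2+1-\gamma^2$, its maximum is
\[
1-(1-2x)\gamma-\sqrt{1-\gamma^2}\sqrt{1-(1-2x)^2}=2\big(\sqrt{x(1-p)}-\sqrt{p(1-x)}\big)^2 .
\]
If $\gamma=0$, this function equals $G_m/n$ everywhere. Otherwise it equals $G_m/n$ for $u\le u_0=1/(2\gamma)$, and beyond $u_0$ the function $G_m/n=1-2(1-x)u$ decreases. Now $R'(u_0)=1-2\gamma^2$, so the stationary point is at most $u_0$ exactly when $x\le1-\gamma^2=4p(1-p)$. For larger $x$, the maximum of $G_m/n$ is at $u_0$ and equals $(x-2p)/(1-2p)$.

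Finally, for $u\ge0$ the value $G_m(u)$ is nonincreasing in each $e_i$. Raising all rates to $p$ gives the stated lower bound. Lowering them to $0$ gives
\[
G_m(u)\le n-(n-2m)u-n\max\{u,1-u\}\le m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:round}]
Evaluate all functions at the minimum. Call $\sigma\in[0,1]^n$ admissible if $\sigma_i=1$ whenever $a_i>b_i$ and $\sigma_i=0$ whenever $a_i<b_i$. For admissible $\sigma$, the vectors
\[
\xi(\sigma)=\nabla a_0+\sum_{i=1}^n\big(\sigma_i\nabla a_i+(1-\sigma_i)\nabla b_i\big)
\]
form a compact convex set. The one-sided derivative of the objective in a direction $z$ is $\max_\sigma\xi(\sigma)\cdot z$, and it is nonnegative for every $z$. By the separation theorem, the set contains $0$.

The admissible solutions of the $k$ equations $\xi(\sigma)=0$ thus form a nonempty polytope. At a vertex, at most $k$ coordinates lie strictly between $0$ and $1$. Replace these coordinates by $0$, and take $J=\{i:\sigma_i=1\}$.
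\end{proof}

\begin{proof}[Proof of Lemma \ref{le:concentrate}]
Put $\ell=n^{1/3}$, and let $u$ maximize $G_m$. Lemma \ref{le:dstar} gives $\kappa/4\le|u|\le1/(2\kappa)$. Below, $R_i$ and $R_i'$ are evaluated at $u$. Since $|R_i'|\le1$, Lemma \ref{le:round} applied to $-G_m$ gives a partition with
\begin{equation}\label{eq:first}
|J|+\sum_{i\in I}R_i'=2m-n+O(1),\qquad d^*(m)=n-(n-2m+|J|)u-\Lambda,
\end{equation}
where $\Lambda=\sum_{i\in I}R_i$. The first relation implies $|J|\le m+O(1)$, so $|I|\ge\kappa n-O(1)$.

\emph{A product eigenvector.} By (\ref{eq:XY}), the matrix $uY_i+X_i$ has eigenvalues $\pm R_i$. Let $v_i$ be a unit eigenvector for $R_i$. Differentiating the eigenvalue in $u$ gives $\langle v_i,Y_iv_i\rangle=R_i'$. Hence
\[
\langle v_i,X_iv_i\rangle=R_i-uR_i'=(1-\gamma_iu)/R_i .
\]
The product $v=\prod_{i\in I}v_i$ satisfies $Hv=\Lambda v$, where
\begin{equation}\label{eq:H}
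H=\sum_{i\in I}(uY_i+X_i)=u(2S_I-|I|)+|I|-2D .
\end{equation}
By fact (a), the numbers $W_j=\|v^{(j)}\|^2$ form a Poisson binomial distribution. By (\ref{eq:first}), its mean $j_0$ and variance $\sigma^2$ satisfy
\begin{equation}\label{eq:mean}
|J|+2j_0=n-\sum_{i\in I}(R_i-uR_i')=d^*(m)+O(1),\qquad
\sigma^2=\sum_{i\in I}\frac{u^2(1-\gamma_i^2)}{4R_i^2}.
\end{equation}
Since $1-\gamma_i^2\ge2\kappa$ and $R_i\le1+|u|$, we have $\sigma^2=\Theta(n)$. The local limit theorem for sums of independent Bernoulli variables (see \cite{pitman}) states that
\[
\sup_j\Big|\sigma W_j-\frac1{\sqrt{2\pi}}\exp\Big(-\frac{(j-j_0)^2}{2\sigma^2}\Big)\Big|\le\frac{K_0}\sigma
\]
for an absolute constant $K_0$. Thus $W_j=\Theta(n^{-1/2})$ whenever $|j-j_0|\le\ell+1$.

\emph{Tapering.} Set $\eta_j=\max\{0,1-|j-j_0|/\ell\}$ and $g=\sum_j\eta_jv^{(j)}$. Then $\|g\|^2=\Theta(\ell n^{-1/2})$. Define $f$ by (\ref{eq:form}). By (\ref{eq:mean}), $\deg f\le d^*(m)+O(\ell)$.

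Let $a_{jk}=\langle v^{(j)},(\Lambda-H)v^{(k)}\rangle$. This matrix is symmetric, and its rows sum to zero because $Hv=\Lambda v$. It is tridiagonal, because $H$ changes degrees by at most one. Moreover, $|a_{j,j+1}|\le|u|n\sqrt{W_jW_{j+1}}$. Therefore
\[
\langle g,(\Lambda-H)g\rangle=-\sum_ja_{j,j+1}(\eta_{j+1}-\eta_j)^2=O(\sqrt n/\ell).
\]
Dividing by $\|g\|^2$ and using $n/\ell^2=\ell$, we obtain $\langle g,Hg\rangle/\|g\|^2=\Lambda+O(\ell)$. Also $\langle g,Dg\rangle/\|g\|^2=j_0+O(\ell)$. Substituting into (\ref{eq:H}) gives
\[
u(2\E_fS-n-|J|)+n-|J|-2j_0=\Lambda+O(\ell).
\]
By (\ref{eq:mean}) and (\ref{eq:first}), this reduces to $2u(\E_fS-m)=O(\ell)$.

\emph{Concentration.} Let $\Delta=2u(S-m)/\ell$, so that $\E_f\Delta=O(1)$. Theorem \ref{th:mgf} and Lemma \ref{le:taylor}, with $\tau=1/\ell$ and $\alpha=u\tau$, give
\[
\E_f\exp\Delta\le\exp\Big(\frac{\deg f-d^*(m)}\ell+\frac{(1+|u|)^3}{16}\Big)=O(1).
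\]
Since $|\Delta|\le2\exp\Delta-\Delta$, we conclude that $\E_f|\Delta|=O(1)$. As $|u|\ge\kappa/4$, this proves $\E_f|S-m|=O(\ell)$.
\end{proof}

\end{document}
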